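# THE EXACT CONVEX CALIBRATION DIMENSION OF THE MULTI-LABEL F_β LOSS UP TO FOUR LABELS, AND ITS MAXIMUM OVER β AT EVERY NUMBER OF LABELS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The convex calibration dimension of the multi-label $F_1$ loss was recently shown to lie in $\{2,3\}$ at two labels and between $3$ and $7$ at three. At four labels the published bounds are $3$ and $13$. We prove that the three values are $2$, $3$ and $6$, and we determine the dimension at these label counts for every $F_\beta$. At two labels it is always $2$. At three it drops from $4$ to $3$ at $\beta^2=1/2$. At four it takes the values $8,7,6,5$, with thresholds $\beta^2=1/6$, $1$ and $(1+\sqrt{33})/4$.

We also obtain exact values at every number $s\ge2$ of labels. The maximum of the dimension over $\beta$ is $s^2-3s+4$, attained whenever $(s-1)(s-2)\beta^2<1$. At that threshold the dimension falls to $s^2-3s+3$, where it stays as long as $(s-2)(s-3)\beta^2<2$. All these values are attained by piecewise linear surrogates.

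## 1. Introduction

**The objects.** Outcomes $A$ and reports $B$ are subsets of $[s]=\{1,\dots,s\}$. With $b=\beta^2>0$, put

$$F_\beta(A,B)=\frac{(1+b)\,|A\cap B|}{b|A|+|B|},\qquad F_\beta(\emptyset,\emptyset)=1,$$

and let $L_s^{F_\beta}$ be the matrix of losses $\ell(A,B)=1-F_\beta(A,B)$. A convex surrogate of dimension $d$ is a map $\psi$ from a convex set $\mathcal C\subseteq\mathbb R^d$ to $\mathbb R_+^{2^s}$ with convex coordinates. It is *calibrated*, with a link $\mathrm{pred}$ from $\mathcal C$ to the reports, if every distribution $p$ on outcomes satisfies

$$\inf\{p^{\mathsf T}\psi(u):\ \mathrm{pred}(u)\text{ is not Bayes-optimal at }p\}\;>\;\inf_{u\in\mathcal C}p^{\mathsf T}\psi(u).$$

The least dimension of a calibrated convex surrogate is the *convex calibration dimension* $\mathrm{CCdim}$ of Ramaswamy and Agarwal [3].

**The source and what it leaves open.** Calibrated surrogates of dimension $s^2+1$ are constructed in [4, 5]. For $\beta=1$, Zhang [2] proved

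$$\tfrac{2}{3\sqrt3}s^2-O(s)\le \mathrm{CCdim}(L_s^{F_1})\le s^2-s+1 .$$

Our source [1] studies small $s$. It proves $\mathrm{CCdim}(L_2^{F_\beta})\in\{2,3\}$ and $\mathrm{CCdim}(L_3^{F_1})\ge3$. By exact computation it also finds the three-label lower bounds $4$ for $b<1/2$ and $3$ for $b\ge1/2$. Neither paper determines the dimension at any $s\ge2$.

Write $\mathrm{fsd}$ for the best lower bound that the feasible-subspace theorem of [3] can give. The source ends with three questions. Question 10.1 asks for the two-label dimension, and Question 10.2 asks whether $\mathrm{fsd}(L_4^{F_1})>3$. Question 10.3 asks whether $\mathrm{fsd}$ is monotone in $\beta$ and whether it has a threshold at four labels.

**What this paper settles.**

**Theorem 1.1.** *Let $b=\beta^2$ and $b_*=(1+\sqrt{33})/4$. Then $\mathrm{CCdim}(L_2^{F_\beta})=2$ for every $\beta$, and*

$$\mathrm{CCdim}(L_3^{F_\beta})=\begin{cases}4,&b<1/2,\\3,&b\ge1/2,\end{cases}\qquad
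\mathrm{CCdim}(L_4^{F_\beta})=\begin{cases}8,&b<1/6,\\7,&1/6\le b<1,\\6,&1\le b<b_*,\\5,&b\ge b_*.\end{cases}$$

**Theorem 1.2.** *Let $s\ge2$.*

(a) *For every $\beta$, $\mathrm{CCdim}(L_s^{F_\beta})\le s^2-3s+4$.*

(b) *Equality holds in* (a) *if $(s-1)(s-2)b<1$.*

(c) *If $(s-1)(s-2)b\ge1$ and $(s-2)(s-3)b<2$, then $\mathrm{CCdim}(L_s^{F_\beta})=s^2-3s+3$.*

Every exact value above is also the value of $\mathrm{fsd}$. This answers Questions 10.1 and 10.2 of [1], and Question 10.3 for $s\le4$. The proofs are arranged as follows.

- *The largest value* (Section 3). One explicit surrogate works for all $\beta$, and a witness matches it at small $\beta$.
- *Two and three labels* (Sections 4 and 5). The lower bounds of [1] are attained.
- *A common label* (Section 6). We quantify the regret of a random report that has no label common to all its values. This lets us glue constructions made separately on the reports containing each label.
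- *The first threshold* (Section 7). Gluing removes one more dimension at every $s\ge4$.
- *Four labels* (Section 8). Two further surrogates and two witnesses cover $b\ge1$.

**Ideas taken from earlier work.** Obtaining calibration and a linear regret bound from a piecewise linear surrogate with the right Bayes risk is the embedding method of Finocchiaro, Frongillo and Waggoner [7]. We prove the version we need, with a largest-weight link of the kind used in [8]. The witnesses of Section 3 adapt Zhang's core-label construction [2] to general $\beta$. Gaining one more tie from the empty outcome comes from [1, 6]. The statistics in Lemma 6.1 are those of the exact F-measure maximiser [10].

## 2. Preliminaries

**Notation.** For $v\in\mathbb R^s$ write $v(E)=\sum_{j\in E}v_j$. Let $\chi_E$ be the indicator vector of $E$, and let $e_j=\chi_{\{j\}}$. Unless stated otherwise, outcomes and reports are nonempty, and

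$$k=|A|,\qquad a=bk,\qquad l=|B|.$$

We call $l$ the *level* of $B$. To the outcome $A$ we attach

$$\eta_j=\mathbf 1[j\in A]-\frac{k}{a+s},\qquad g=\frac a{a+s},\qquad \gamma=\eta([s])=kg .$$

The loss relative to the full report, rescaled, is

$$c_A(B):=\frac{\ell(A,B)-\ell(A,[s])}{1+b}=\frac{k}{a+s}-\frac{|A\cap B|}{a+l}=\frac{\eta(B^c)}{a+l}.\tag{1}$$

Put $c_p=\sum_Ap_Ac_A$. Any function $f$ of the report is extended to weightings $x$ of the reports by $f(x)=\sum_Bx_Bf(B)$. The definition of $\eta$ gives

$$\eta_j\ge-\frac\gamma a=-\frac k{a+s},\qquad \gamma-\eta_j\ge\frac{bk(k-1)-(s-k)}{a+s}.\tag{2}$$

We use the standard description of the cone over a hypersimplex. For $1\le m\le|I|$,

$$\operatorname{cone}\{\chi_E:E\subseteq I,\ |E|=m\}=\{x\in\mathbb R^I:\ 0\le mx_j\le x(I)\text{ for all }j\}.\tag{3}$$

Every nonnegative representation of such an $x$ has total weight $x(I)/m$.

At three and four labels we also use $\tau_l=(b+l)/(a+l)$ and

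$$\Delta_1=\tau_2-\tau_1=\frac{a-b}{(a+1)(a+2)},\qquad \Delta_2=\tau_3-\tau_2=\frac{a-b}{(a+2)(a+3)}.\tag{4}$$

Both differences vanish when $k=1$.

**Lower bounds.** We quote [3, Theorem 16] in the form of [1, Proposition 2.1]. For any distribution on all the outcomes, $\mathrm{CCdim}$ is at least the affine dimension of the Bayes-optimal loss columns restricted to its support. The maximum of this bound is $\mathrm{fsd}$.

**Lemma 2.1.** *Let $p$ be a distribution on nonempty outcomes with $c_p\ge0$. Suppose the matrix $(c_A(B))$, with rows $A\in\operatorname{supp}p$ and columns those $B$ for which $c_p(B)=0$, has rank at least $r$. Then $\mathrm{CCdim}\ge\mathrm{fsd}\ge r+1$.*

*Proof.* Give the empty outcome the weight $\mathbb E_pF_\beta(A,[s])>0$ and renormalise. Then $\emptyset$, $[s]$ and all $B$ with $c_p(B)=0$ are optimal. Subtract the column of $[s]$ from their columns. The nonempty reports give at least $r$ independent vectors, all zero at the empty outcome. The empty report gives a vector that is nonzero there. □

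**Upper bounds.** A *model of dimension $d$* is a polytope $C\subseteq\mathbb R^d$ with convex piecewise linear functions $\phi_A:C\to\mathbb R$, one for each $A\neq\emptyset$, such that

$$\min_{u\in C}\sum_Ap_A\phi_A(u)=\min_{B\ne\emptyset}c_p(B)\tag{5}$$

for every distribution $p$ on nonempty outcomes.

**Lemma 2.2.** *A model of dimension $d$ gives $\mathrm{CCdim}(L_s^{F_\beta})\le d+1$.*

*Proof.* On $\mathcal C=\{(tu,t):u\in C,\ 0\le t\le1\}$ define

$$\psi_\emptyset=t,\qquad \psi_A=1-t+t\,\ell(A,[s])+(1+b)\,t\,\phi_A(u).$$

These functions are convex, because the perspective of a convex function is convex. Let $p$ be a distribution on all outcomes. For fixed $u$, the expression $p^{\mathsf T}\psi$ is affine in $t$. At $t=0$ it is the risk of $\emptyset$. At $t=1$ its minimum over $u$ is the least risk of a nonempty report, by (5). So $\min p^{\mathsf T}\psi$ is the Bayes risk.

By (5) and the minimax theorem, each $u\in C$ admits a distribution $q^u$ on nonempty reports with $c_A(q^u)\le\phi_A(u)$ for all $A\neq\emptyset$. Let $\hat q$ be $tq^u$ together with mass $1-t$ on $\emptyset$. Then

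$$0\le\sum_B\hat q_B\,\ell(A,B)\le\psi_A(tu,t)$$

for every outcome, including the empty one. Link $(tu,t)$ to a report of largest weight in $\hat q$. That weight is at least $2^{-s}$, so the regret of the linked report is at most $2^s\big(p^{\mathsf T}\psi(tu,t)-\min p^{\mathsf T}\psi\big)$. There are finitely many reports, so calibration follows. □

**Lemma 2.3.** *Let $z\mapsto x(z)$ assign to each $z\in\mathbb R^d$ a nonnegative weighting of the reports other than $\emptyset$ and $[s]$, in such a way that every unit point mass occurs. Suppose that the total weight of $x(z)$ and all the $c_A(x(z))$ are convex, piecewise linear and positively homogeneous in $z$, and that $x(z)\neq0$ for $z\ne0$. Then there is a model of dimension $d$.*

*Proof.* Let $C$ be the polytope where the total weight is at most $1$, and let $\phi_A(z)=c_A(x(z))$. Since $c_A([s])=0$, putting the unused weight on $[s]$ proves "$\ge$" in (5). The point masses and $z=0$ prove "$\le$". □

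If the weights are written as $x_B=(b+l)y_B$, the functions to be checked are $f(y(z))$, where $f$ is one of

$$f_0(B)=b+l,\qquad f_A(B)=\tau_l\,\eta(B^c).\tag{6}$$

## 3. The largest value on the F_β scale

**Proposition 3.1.** *For $s\ge3$ and every $b$ there is a model of dimension $s^2-3s+3$.*

*Proof.* We apply Lemma 2.3, using separate blocks of coordinates for the levels.

*A level $2\le l\le s-2$ uses $s-1$ coordinates.* For $z\in\mathbb R^s$ with $z([s])=0$, put

$$n(z)=\max\Big\{-\min_jz_j,\ \frac{s-l}{l}\max_jz_j\Big\}.$$

By (3), $z+n(z)\chi_{[s]}=\sum_{|B|=l}x_B\chi_{B^c}$ for some $x\ge0$. The total weight is $sn(z)/(s-l)$, and

$$c_A(x)=\frac{\langle\eta,z\rangle+\gamma n(z)}{a+l}.$$

Both are convex in $z$. The point $z=\chi_{B^c}-\frac{s-l}{s}\chi_{[s]}$ gives the unit mass at $B$.

*Levels $1$ and $s-1$ together use $s$ coordinates.* For $z\in\mathbb R^s$, put weight $z_j^+$ on $\{j\}$ and weight $(s-1)z_j^-$ on $[s]\setminus\{j\}$. The total weight is convex. So is $c_A$, because by (2) its jump of slope at $z_j=0$ is

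$$\frac{\gamma-\eta_j}{a+1}+\frac{(s-1)\eta_j}{a+s-1}=\frac1{a+1}\Big(\gamma+\frac{(s-2)\,a\eta_j}{a+s-1}\Big)>0.$$

The dimension is $(s-3)(s-1)+s=s^2-3s+3$. □

**Proposition 3.2.** *Let $1\le h\le s-1$ and $bh(h-1)<s-h$. Then*

$$\mathrm{fsd}(L_s^{F_\beta})\ge\begin{cases}h(s-1)+1,&h\le s-2,\\ s^2-3s+4,&h=s-1.\end{cases}$$

*Proof.* For each $k\le h$, prescribe the marginal $k(a+1)/(a+s)$ for label $1$ and $k/(a+s)$ for every other label. These numbers sum to $k$, and by hypothesis they lie in $(0,1)$. They form a relative interior point of the hypersimplex, so some distribution with full support on the $k$-sets has these marginals. Under it, $\eta$ has mean $\gamma e_1$. Let $p$ be the average of these $h$ distributions. By (1), $c_p(B)$ is zero when $1\in B$ and positive otherwise.

Put $I=[s]\setminus\{1\}$. A linear combination of the tied columns has the form

$$A\mapsto\Big\langle\eta,\ \sum_{l=1}^{s-1}\frac{x_l}{bk+l}\Big\rangle,$$

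where $x_1$ ranges over $\mathbb R\chi_I$ and $x_2,\dots,x_{s-1}$ range over $\mathbb R^I$. For fixed $k\le s-1$ the vectors $\chi_A$ span $\mathbb R^s$. So do the vectors $\eta$, since the map $v\mapsto v-\frac{v([s])}{a+s}\chi_{[s]}$ is invertible. The rank of the tied columns is therefore the rank of

$$(x_l)_l\longmapsto\Big(\sum_l\frac{x_l}{bk+l}\Big)_{k\le h}\in(\mathbb R^I)^h.$$

Every square submatrix of the Cauchy matrix $(1/(bk+l))$ is nonsingular. Hence this map is onto when $h\le s-2$, with rank $h(s-1)$. It is injective when $h=s-1$, with rank $(s-1)(s-2)+1$. Apply Lemma 2.1. □

With Lemma 2.2, this proves Theorem 1.2(a) and (b) for $s\ge3$. Taking $h=s-2$ gives the lower bound in (c).

## 4. Two labels

**Proposition 4.1.** *For every $\beta$, $\mathrm{CCdim}(L_2^{F_\beta})=2$.*

*Proof.* The lower bound is [1, Theorem 7.4], or Proposition 3.2 with $h=1$. For $z\in\mathbb R$, put weight $z^+$ on $\{1\}$ and $z^-$ on $\{2\}$. Since $c_A(\{1\})+c_A(\{2\})=\gamma/(a+1)>0$, Lemmas 2.3 and 2.2 apply. □

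For $F_1$ the resulting surrogate is defined on the triangle $|z|\le t\le1$ by

$$\psi_\emptyset=t,\qquad \psi_{\{1\}},\ \psi_{\{2\}}=1-\frac{2t}3+\frac{|z|}6\mp\frac z2,\qquad \psi_{\{1,2\}}=1-t+\frac{|z|}3 .$$

The link chooses $\emptyset$, $\{1\}$, $\{2\}$ or $\{1,2\}$ according to which of $1-t$, $z^+$, $z^-$, $t-|z|$ is largest. Section 8 of [1] excludes affine surrogates in the plane, and this one has a single crease, along $z=0$.

## 5. Three labels

**Proposition 5.1.** *For $s=3$ and $b\ge1/2$ there is a model of dimension $2$.*

*Proof.* Let $z\in\mathbb R^3$ have sum zero, and order its entries as $z_i\ge z_j\ge z_m$. Put $y_{\{i\}}=z_i-z_j$ and $y_{\{i,j\}}=z_j-z_m$. For $f$ in (6), extended by $f(\emptyset)=f([3])=0$, the function $f(y(z))$ is the Lovász extension of $f$. The Lovász extension of a submodular function is convex [9], so it suffices to show that

$$f(\{i,j\})+f(\{i,m\})-f(\{i\})\quad\text{and}\quad f(\{i\})+f(\{j\})-f(\{i,j\})$$

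are nonnegative whenever $\{i,j,m\}=[3]$.

For $f_0$ these quantities are $b+3$ and $b$. For $f_A$ they are $\Delta_1(\gamma-\eta_i)$ and $\tau_1\gamma-\Delta_1\eta_m$. If $k=1$, then $\Delta_1=0$. If $k\ge2$, then (2) and $b\ge1/2$ show that no entry of $\eta$ exceeds $\gamma$, and (4) gives $\Delta_1\le\tau_1$. Apply Lemma 2.3. □

Together with Section 3, this proves both theorems at $s=3$.

## 6. A common label

So far each point of a model has stood for an explicit random report. Two of the remaining models will instead be convex envelopes, in which different outcomes may use different random reports at the same point. The next lemma provides the margin that pays for this disagreement.

**Lemma 6.1.** *For every distribution $p$ on nonempty outcomes there is $\nu\in\mathbb R_+^s$ with $\nu([s])\ge\mathbb E_pg$ such that*

$$(b+|B|)\big(c_p(B)-\min c_p\big)\ge\nu(B^c)\qquad\text{for all }B\ne\emptyset .$$

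*In particular, the minimisers of $c_p$ have a common label.*

*Proof.* Let $V=\max_B\mathbb E_p\big[|A\cap B|/(a+|B|)\big]$. Taking $B=[s]$ shows that $bV\ge\mathbb E_pg>0$. Define

$$h_j(l)=\mathbb E_p\Big[\mathbf 1[j\in A]\,\frac{b+l}{a+l}\Big]-V,\qquad H(B)=\sum_{j\in B}h_j(|B|).$$

Each $h_j$ is nondecreasing in $l$, because $a\ge b$. By (1),

$$bV-H(B)=(b+|B|)\big(c_p(B)-\min c_p\big),$$

so $\max H=bV$.

Put $\nu^0=0$ and $\nu^l=(h_j(l)^+)_j$ for $1\le l\le s$. These vectors are nondecreasing in $l$, and $\nu^s([s])\ge\max H$. Let $r$ be the least index with $\nu^r([s])\ge bV$. Choose $\nu$ with $\nu^{r-1}\le\nu\le\nu^r$ and $\nu([s])=bV$.

If $|B|<r$, then $H(B)\le\nu(B)$, so $bV-H(B)\ge\nu(B^c)$.

If $|B|\ge r$, let $B'=B\cup\operatorname{supp}\nu$. Each $j\in\operatorname{supp}\nu$ has $h_j(|B'|)\ge h_j(r)\ge\nu_j$. Hence $bV\ge H(B')\ge H(B)+\nu(B^c)$. □

Fix a linear space $\mathcal U$ of functions on the nonempty reports, and numbers $0<\theta_l\le1/(b+l)$. Call two distributions on nonempty reports *equivalent* if they give the same mean to every function in $\mathcal U$. Put

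$$\delta_i(q)=\sum_{B\not\ni i}\theta_{|B|}\,q_B .$$

Within one equivalence class, call a pair $(q,i)$ *reduced* if it minimises $\delta_i(q)$ over both arguments and, subject to this, maximises $q_{[s]}$. By compactness every class has a reduced pair.

**Lemma 6.2 (Gluing).** *Suppose that for every reduced pair $(q,i)$ and every $A\neq\emptyset$ there are a function $\sigma$ with $c_A-\sigma\in\mathcal U$ and a number $m\ge0$ such that:*

(i) *for $B\ni i$, $\sigma(B)\ge0$, with equality if $q_B>0$;*

(ii) *for $B\not\ni i$, $\sigma(B)/\theta_l\ge m$, and also $\sigma(B)/\theta_l\le m+g$ if $q_B>0$.*

*Then there is a model of dimension $\dim\mathcal U$.*

*Proof.* Let $Tq$ list the means under $q$ of a basis of $\mathcal U$. Let $C$ be the image of the simplex under $T$, and put

$$\phi_A(u)=\min\{c_A(q'):Tq'=u\},$$

the minimum being over distributions $q'$. This is convex and piecewise linear. Point masses give "$\le$" in (5).

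Fix $u\in C$ and a reduced pair $(q,i)$ with $Tq=u$. Whenever $Tq'=u$,

$$c_A(q')-c_A(q)=\sigma(q')-\sigma(q)\ge m\,\delta_i(q')-(m+g)\,\delta_i(q)\ge-g\,\delta_i(q).$$

Thus $\sum_Ap_A\phi_A(u)\ge c_p(q)-\delta_i(q)\,\mathbb E_pg$. On the other hand, Lemma 6.1 gives

$$c_p(q)-\min c_p\ge\sum_j\nu_j\,\delta_j(q)\ge\delta_i(q)\,\mathbb E_pg .$$

The two inequalities give "$\ge$" in (5). □

## 7. The first threshold at every number of labels

**Proposition 7.1.** *Let $s\ge4$, $(s-1)(s-2)b\ge1$ and $(s-2)(s-3)b\le2$. Then there is a model of dimension $(s-1)(s-2)$.*

*Proof.* **The space $\mathcal U$.** Consider the partial fraction expansion

$$\omega(t)=\frac{\prod_{j=1}^{s-2}(t-bj)}{\prod_{l=1}^{s-1}(t+l)}=\sum_{l=1}^{s-1}\frac{\kappa_l}{t+l},\qquad \kappa_l=(-1)^{s-1-l}\,\frac{\prod_{j=1}^{s-2}(bj+l)}{(l-1)!\,(s-1-l)!}.$$

Let $\mathcal U$ consist of the functions $B\mapsto u_{|B|}(B^c)$, with value $0$ at $[s]$, where $u_1,\dots,u_{s-1}\in\mathbb R^s$ each have sum zero and $\sum_l\kappa_lu_l=0$. Its dimension is $(s-1)(s-2)$. Put $a_0=b(s-1)$ and $\theta_l=1/(a_0+l)$. We verify the hypothesis of Lemma 6.2 for a reduced pair $(q,i)$. Write $I=[s]\setminus\{i\}$.

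**A tight level.** Let $\Gamma_l\subseteq\mathbb R^I$ be the cone (3) with $m=s-l$. It contains $\chi_I$ and

$$x_l=\sum_{B\ni i,\ |B|=l}q_B\,\chi_{B^c}.$$

We claim that some level $r$ has $\kappa_r>0$ and $x_r-t\chi_I\notin\Gamma_r$ for all $t>0$.

Otherwise $x_l-t\kappa_l\chi_I\in\Gamma_l$ for every $l$ when $t>0$ is small. Reweight the reports $B\ni i$, $B\neq[s]$, so that they represent these new vectors. This changes neither $\delta_i$ nor the mean of any function in $\mathcal U$. The total weight changes by

$$-t(s-1)\sum_l\frac{\kappa_l}{s-l}=t(s-1)\,\omega(-s)<0 .$$

Putting the freed weight on $[s]$ contradicts reducedness, which proves the claim.

By (3), there is then $j\in I$ such that either $(x_r)_j=0$, or $r\ge2$ and $(s-r)(x_r)_j=x_r(I)$. In these two cases put, respectively,

$$\rho=e_j,\qquad\text{or}\qquad\rho=\frac{\chi_I-(s-r)e_j}{r-1}.$$

In both cases $\rho_i=0$ and $\rho(I)=1$. For $B\ni i$ of level $r$ we have $\rho(B^c)\ge0$. Equality holds if $q_B>0$, because $\langle\rho,x_r\rangle=0$. Since $s\geq4$, we also have

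$$\|\rho\|_\infty\le s-3,\qquad |\rho(B)|\le s-2\quad\text{for }B\subseteq I,\ |B|=r.\tag{7}$$

Indeed, $\rho(B)$ is one of $0$, $1$, $r/(r-1)$ and $(2r-s)/(r-1)$.

**The function $\sigma$.** Fix $A$, and write $E=\gamma-\eta_i$ and $\omega=\omega(a)$. If $k\le s-2$, then $\omega=0$. If $k\ge s-1$, then $\omega>0$, and $E\ge0$ by (2) and the lower bound on $b$. So $\omega E\ge0$ in all cases. Define

$$M_l=\frac{\gamma e_i}{a+l}+\mathbf 1[l=1]\,\frac{\omega}{\kappa_1}(\eta-\eta_ie_i-E\rho)+\mathbf 1[l=r]\,\frac{\omega E}{\kappa_r}(\rho-e_i),$$

and put $\sigma(B)=M_{|B|}(B^c)$ and $\sigma([s])=0$. We have $M_l([s])=\gamma/(a+l)$ and $\sum_l\kappa_lM_l=\omega\eta$. Hence the vectors $u_l=\eta/(a+l)-M_l$ show that $c_A-\sigma\in\mathcal U$.

For $B\ni i$ we get $\sigma(B)=\mathbf 1[l=r]\,\omega E\rho(B^c)/\kappa_r$, so (i) holds. For $B\not\ni i$ we get

$$\frac{\sigma(B)}{\theta_l}=\gamma\,\frac{a_0+l}{a+l}-\varepsilon(B),\qquad
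\varepsilon(B)=\frac{(a_0+l)\,\omega}{\kappa_l}\times\begin{cases}\eta(B)-E\rho(B),&l=1\ne r,\\ \eta(B),&l=1=r,\\ E\rho(B),&l=r\neq1,\\0,&\text{otherwise.}\end{cases}\tag{8}$$

For (ii) it is enough to show that the numbers $\sigma(B)/\theta_l$ in (8) are nonnegative and lie in an interval of length $g$. As $l$ runs from $1$ to $s-1$, the first term varies by $\Lambda g$, where

$$\Lambda=\frac{|s-1-k|\,(s-2)\,a}{(a+1)(a+s-1)}.$$

**Outcomes with $k\le s-2$.** Here $\varepsilon=0$, so we need only $\Lambda\le1$. For $s=4$ we have $\Lambda\le4a/((a+1)(a+3))\le1$. For $s\ge5$,

$$\Lambda\le\frac{bk(s-1-k)(s-2)}{s-1}\le\frac{b(s-1)(s-2)}4\le\frac{s-1}{2(s-3)}\le1 .$$

**Outcomes with $k\in\{s-1,s\}$.** If $k=s-1$, then $\Lambda=0$. If $k=s$, then $\Lambda\le1/3$. To see this, rewrite the inequality as $2(s-3)a\le a^2+s-1$, and recall that $a\le 2s/((s-2)(s-3))$.

- For $s\le5$ it follows from $(s-3)^2\le s-1$.
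- For $s=6$ it follows from $a\le1$.
- For $s\ge7$ its left side is at most $4s/(s-2)<6$.

Next we bound $\varepsilon$. Let $N=\max\{\|\eta\|_\infty,E\}$. If $k=s$, then $N=(s-1)g$. If $k=s-1$, then (2) gives

$$-(s-1)(s-2)g\le-g/b\le\eta_j\le\gamma=(s-1)g,$$

so $N\le(s-1)^2g$. The formula for $\kappa_l$ gives $|\kappa_l/\kappa_1|\ge(b+l)/(b+1)\ge(a_0+l)/(a_0+1)$. Using (7) and $a\geq a_0$, we find for both values of $k$ that

$$|\varepsilon(B)|\le\frac{(a+1)\,\omega}{|\kappa_1|}(s-2)N\le(s-1)(s-2)\,Pg,\qquad P=\prod_{j=1}^{s-2}\frac{bj(j+1)}{(bj+1)(bk+j+1)}.$$

The second inequality holds because $(a+1)\omega/|\kappa_1|$ equals $P$ when $k=s$ and $P/(s-1)$ when $k=s-1$.

Each of the $s-4$ factors of $P$ with $j\ge3$ is at most $bj/(bj+1)\le2/(s-1)$. Moreover $(s-1)(s-2)\big(2/(s-1)\big)^{s-4}\le6$ for $s\ge4$. By the arithmetic–geometric mean inequality, the $j$th factor is also at most $\big(1+\sqrt{k/(j(j+1))}\big)^{-2}$. So the product of the first two factors is at most

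$$\big[(1+\sqrt{3/2})(1+\sqrt{1/2})\big]^{-2}<\tfrac1{12}\quad(k\ge3),\qquad\big[(1+\sqrt2)(1+\sqrt{2/3})\big]^{-2}<\tfrac1{18}\quad(k\ge4).$$

Consequently $|\varepsilon|\le g/2$ when $k=s-1$, and $|\varepsilon|\le g/3$ when $k=s$. In both cases $\Lambda g+2\max|\varepsilon|\le g$. Finally, the first term of (8) is at least $\gamma a_0/a=(s-1)g$, so $\sigma(B)>0$. This proves (ii). □

Proposition 7.1 and Lemma 2.2 complete the proof of Theorem 1.2.

## 8. Four labels

Theorem 1.2 gives the values $8$ and $7$, which cover $b<1$. In this section $s=4$ and $b\ge1$. Write $I=\{2,3,4\}$ and $T_j=[4]\setminus\{j\}$.

**Proposition 8.1.** *For $b\ge1$, $\mathrm{fsd}(L_4^{F_\beta})\ge5$. For $1\le b<b_*$, $\mathrm{fsd}(L_4^{F_\beta})\ge6$.*

*Proof.* Take $w=1$ for the first claim and $w=2b+3$ for the second. Put

$$n=(n_2,n_3,n_4)=(w-2,\,-w,\,2b+3),\qquad r_j=2b+1+(b-1)n_j .$$

All $r_j$ are positive. In the second case this uses $r_3=4+b-2b^2$ and $b<b_*$.

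For $t\in\mathbb R^I$ and small $\epsilon>0$, let $p$ be proportional to the following weights:

- $b+1-\epsilon\,t(I)$ on $\{1\}$;
- $1+\epsilon t_j$ on $\{j\}$, for $j\in I$;
- $\epsilon r_j$ on $\{1,j\}$, for $j\in I$.

At $\epsilon=0$ this is the witness of Proposition 3.2 with $h=1$. So $c_p(B)>0$ for $B\not\ni1$ when $\epsilon$ is small.

For $j\in I$, the weighted sum of $\eta_j$ is $\epsilon t_j$ over the singletons and $\epsilon(b-1)n_j$ over the pairs. Hence, for $B\ni1$, the number $c_p(B)$ is a positive multiple of $\xi^l(B^c)$, where $\xi^l=t+\tau_l(b-1)n$ and $\tau_l$ is evaluated at $k=2$. By (4),

$$\lambda:=(b-1)(2b+1)\Delta_1=(b-1)(2b+3)\Delta_2\ge0 .$$

Choose $t$ so that $\xi^2=(\lambda,\lambda,-\lambda)$. Then

$$\xi^1(I)=0,\qquad\xi^3=\lambda\Big(1+\frac{w-2}{2b+3},\ 1-\frac w{2b+3},\ 0\Big)\ge0 .$$

Thus $c_p\ge0$, and $c_p$ vanishes at $\{1\},\{1,2\},\{1,3\},\{1,2,3\}$. When $w=2b+3$ it also vanishes at $\{1,2,4\}$.

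It remains to see that these five columns are independent on $\operatorname{supp}p$. Suppose $\sum_By_Bf_A(B)=0$ for all $A$ in the support, and put $v_l=\sum_{|B|=l}y_B\chi_{B^c}\in\mathbb R^I$. The singleton outcomes give $v_1+v_2+v_3=0$. The three pair outcomes give $\sum_l\tau_lv_l\in\mathbb R\chi_I$. Since $v_1\in\mathbb R\chi_I$ and $\tau_2\ne\tau_3$, we obtain $v_3\in\mathbb R\chi_I$. But $v_3$ vanishes at label $2$, so $v_3=0$. The vectors $(1,1,1)$, $(0,1,1)$, $(1,0,1)$ are independent, so $y=0$. Apply Lemma 2.1. □

**Proposition 8.2.** *For $b\ge1$ there is a model of dimension $5$.*

*Proof.* We use Lemma 6.2 with $\theta_l=1/(b+l)$. Let $\mathcal U$ consist of the functions

$$B\mapsto\theta_l\big(u(B^c)+w(B)\big).$$

Here $u\in\mathbb R^4$ has sum zero. The function $w$ is supported on pairs, satisfies $w(B)=w(B^c)$, and has sum zero. So $\dim\mathcal U=3+2=5$.

**Reduced pairs.** By symmetry, consider a reduced pair $(q,1)$, and put $y_B=\theta_lq_B$. Consider the following exchanges of $y$-weight:

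$$\begin{aligned}
T_2+T_3+T_4&\to\{1\},&\qquad \text{the three pairs containing }j&\to2\cdot\{j\},\\
\{j,j'\}+2T_j+2T_{j'}&\to\{j,j'\}^c,&\qquad \text{the three pairs avoiding }j&\to2T_j .
\end{aligned}$$

Each changes $\sum y_B\chi_{B^c}$ by $0$ or $-\chi_{[4]}$, preserves $\sum y_Bw(B)$, and strictly lowers $\sum(b+l)y_B$. With the freed probability moved to $[4]$, each exchange preserves the class, does not increase $\delta_1$, and increases $q_{[4]}$. So no left-hand side lies wholly in $\operatorname{supp}q$. This has three consequences.

1. The set $\{j\in I:q_{T_j}=0\}$ is nonempty. Let $\rho$ be the uniform distribution on it.
2. If $j\in I$ and $q_{I\setminus\{j\}}>0$, then $\rho_j\le1/2$. Otherwise $\rho_j=1$, and the exchange for the pair $I\setminus\{j\}$ would be available.
3. Some $j_0\in I$ has $q_{\{1,j_0\}}=q_{I\setminus\{j_0\}}=0$. Indeed, three pairs, one from each partition of $[4]$ into two pairs, either all contain some label or all avoid some label.

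**The function $\sigma$.** Fix $A$ and put

$$\Delta=\Delta_1+\Delta_2,\qquad E=\eta(I),\qquad U=\Delta E,\qquad W_j=2\Delta_1E\,\mathbf 1[j=j_0].$$

If $k=1$, then $U=W_j=0$. If $k\ge2$, then $E\ge0$ by (2) and $b\ge1$. So $U,W_j\geq0$ in all cases. Choose the element of $\mathcal U$ given by

$$u_1=-\tau_1E,\qquad u_j=\tau_3\eta_j-U\rho_j,\qquad w(\{1,j\})=(\tau_2\eta-u)(I\setminus\{j\})-W_j\qquad(j\in I).$$

Both zero-sum conditions hold because $u(I)=\tau_1E$. Let $\sigma$ be $c_A$ minus this element, and write $\tilde\sigma(B)=\sigma(B)/\theta_l$. On the reports containing $1$,

$$\tilde\sigma(\{1\})=\tilde\sigma([4])=0,\qquad\tilde\sigma(\{1,j\})=W_j,\qquad\tilde\sigma(T_j)=U\rho_j\qquad(j\in I),$$

so (i) holds. On the other reports, with $\sigma_0=\tau_1\gamma+\Delta\eta_1$,

$$\begin{aligned}
\tilde\sigma(T_1)&=\sigma_0,\\
\tilde\sigma(\{j\})&=\sigma_0+X_j-U\rho_j,& X_j&=\Delta(\eta_j-\eta_1),\\
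\tilde\sigma(I\setminus\{j\})&=\sigma_0+Y_j+U(2\rho_j-1)+W_j,\quad& Y_j&=\Delta_2\big(k-2|A\cap\{1,j\}|\big).
\end{aligned}$$

Put

$$\lambda_-=\min_{j\in I}\min\{0,\,X_j-U,\,Y_j-U\},\qquad\lambda_+=\max_{j\in I}\max\{0,\,X_j,\,Y_j\}.$$

All the values of $\tilde\sigma$ on reports avoiding $1$ are at least $\sigma_0+\lambda_-$. By consequences 2 and 3, those on $\operatorname{supp}q$ are at most $\sigma_0+\lambda_+$. So (ii) holds with $m=\sigma_0+\lambda_-$, provided that $\sigma_0\ge g$ and $\lambda_+-\lambda_-\le g$.

**The two estimates.** We have $\Delta=2b(k-1)/((a+1)(a+3))$ and $\eta_1\ge-g/b$. Therefore

$$\frac{\sigma_0}g\ge1+\frac{k-1}{a+1}-\frac{2(k-1)}{(a+1)(a+3)}\ge1 .$$

For the second estimate, the case $k=1$ is trivial. In the other cases we use $\Delta_2<\Delta/2$, $a\ge k$ and $E=|A\cap I|-3k/(a+4)$.

- If $k=2$, then the $X_j,Y_j$ all lie in $[-\Delta,0]$ or all lie in $[0,\Delta]$. So $\lambda_+-\lambda_-\le\Delta(E+1)$.
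- If $k=3$ and $1\in A$, they lie in $[-\Delta,\Delta/2]$. So $\lambda_+-\lambda_-\le\Delta(E+3/2)$.
- If $A=I$, then $X_j=\Delta$, $Y_j=\Delta_2\ge2\Delta/5$ and $U\ge\Delta$. So $\lambda_+-\lambda_-\le\Delta(E+3/5)$.
- If $k=4$, then $X_j=Y_j=0$. So $\lambda_+-\lambda_-=\Delta E$.

Substituting for $\Delta$, $E$ and $g$ gives

$$\frac{\lambda_+-\lambda_-}{g}\le\frac1{(a+1)(a+3)}\times\begin{cases}3a+6,&k=2,\\(24a+36)/5,&k=3,\\9a/2,&k=4.\end{cases}$$

Each bound is at most $1$ for $a\ge k$. □

**Proposition 8.3.** *For $b\ge b_*$ there is a model of dimension $4$.*

*Proof.* For $z\in\mathbb R^4$ put

$$y_{T_j}=z_j^-,\qquad y_{\{i\}}=\alpha_i:=\Big(z_i-\sum_{j\ne i}z_j^+\Big)^+ .$$

At most one $\alpha_i$ is positive, and no entry of the nonnegative vector $z^+-\alpha$ exceeds half its sum. By (3) we can choose nonnegative weights on the pairs with $\sum_{|B|=2}y_B\chi_B=z^+-\alpha$. The rays through $e_i$, $e_i+e_j$ and $-e_j$ give all the point masses.

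Each $f$ in (6) is additive on pairs, meaning that $f(\{i,j\})=\pi_i+\pi_j$. For $f_0$ take $\pi_i=(b+2)/2$, and for $f_A$ take $\pi_i=\tau_2(\gamma/2-\eta_i)$. Put $D_i=f(\{i\})-\pi_i$ and $K_j=f(T_j)+\pi_j$. Then

$$f(y(z))=-\sum_jf(T_j)z_j+\sum_jK_jz_j^++\sum_iD_i\alpha_i .$$

Suppose that

$$0\le D_i\le K_j\qquad(i\ne j).\tag{9}$$

Then the last two sums together equal the maximum of the five convex functions

$$\sum_jK_jz_j^+\qquad\text{and}\qquad D_iz_i+K_iz_i^++\sum_{j\ne i}(K_j-D_i)z_j^+\quad(i\in[4]),$$

and Lemma 2.3 applies. It remains to prove (9).

For $f_0$ we have $D_i=b/2<K_j$. For $f_A$, (2) and (4) give

$$D_i=(\tau_1-\Delta_1)\frac\gamma2+\Delta_1\eta_i\ge\frac\gamma{2a}\big(a\tau_1-(a+2)\Delta_1\big)=\frac{b\gamma}{2a}>0 .$$

Also $K_j-D_i=\Delta_1(\gamma-\eta_i)+\Delta_2\eta_j$, which is zero when $k=1$. When $k\ge2$, (2) and (4) bound it below by a positive multiple of

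$$(a+3)\big((k-1)a+k-4\big)-k(a+1)=(k-1)a^2+(3k-7)a+2k-12\ge a^2-a-8 .$$

The last expression is nonnegative, since $a\ge2b_*=(1+\sqrt{33})/2$. □

By Lemma 2.2, Propositions 8.2 and 8.3 give the upper bounds $6$ and $5$. They match Proposition 8.1, and Theorem 1.1 is proved.

## 9. The frontier

Our results leave the exact value undetermined when $s\ge5$ and $(s-2)(s-3)\beta^2\ge2$. This range includes $F_1$ at five or more labels.

**Question 9.1.** What is $\mathrm{CCdim}(L_5^{F_1})$?

Proposition 3.2 with $h=2$ and Theorem 1.2(a) place it between $9$ and $14$.

**Question 9.2.** Does $\mathrm{CCdim}(L_s^{F_\beta})=\mathrm{fsd}(L_s^{F_\beta})$ hold for all $s$ and $\beta$?

Equality holds in every case determined here, and a positive answer would reduce each remaining value to a finite search. Lemmas 6.1 and 6.2 are valid for all $s$ and $\beta$. In Section 7 the upper bound on $\beta$ is used only to keep the numbers (8) nonnegative and within an interval of length $g$.
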